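\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the exact capacity of the Gripon--Berrou associative memory under its iterated dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity of the clique memory of Gripon and Berrou when its sum-of-max dynamics is run until it stops. The network has $c=O(\log l)$ blocks of $l$ neurons and stores independent uniform messages. If $r\ge3$ letters are known and $s\ge4$ are erased, retrieval has a sharp threshold at $-l^2\log(1-(\lambda_s/l)^{1/(r+1)})$ messages, with an explicit $\lambda_s$. The threshold is the same for random and for worst case erasures. For $r\ge25$, and $c\to\infty$ or $c>3r+3$, we also find the sharp threshold for retrieving all messages from all cues. As a consequence, for $c\to\infty$ and below the load at which spurious cliques appear, polynomially many runs of the dynamics correct every pattern of fewer than $c/2-2$ wrong letters.
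\end{abstract}

\section{Introduction}

The associative memory of Gripon and Berrou \cite{GB11}, or GB model, consists of $c$ blocks of $l$ neurons each. A \emph{word} is a set of $c$ neurons, one from each block, which we call its letters. The network stores $M$ independent, uniformly distributed words $m^1,\dots,m^M$, the \emph{messages}. Two neurons are joined by an edge if some message contains both. A word whose letters are pairwise adjacent is a \emph{clique}.

Retrieval uses the sum-of-max rule \cite{GB12}. If $A$ is the set of active neurons, the next state is
\[
D(A)=\{u\in A:\ u\text{ has a neighbour in $A$ in every block other than its own}\}.
\]
To complete a partly erased message, one activates the known letters and all neurons of the erased blocks, and iterates $D$. The basic question about the model is how large $M$ may be if this is to return the message.

Heusel, L\"owe and Vermet \cite{HLV} name two obstacles to an answer: the edges are dependent, and $D$ is a conjunction of disjunctions rather than a threshold of a sum. They therefore pass to a model with additive weights and bound its capacity for $c=\log l$. They also point out that correcting all corrupted inputs is a different problem from correcting a random one. Gripon, Heusel, L\"owe and Vermet \cite{GHLV} return to the GB model with $c=\log l$. They show that one retrieval step recovers a given message from a random fraction $\rho$ of its letters, for loads $M/l^2$ below $-\log(1-e^{-1/\rho})$. Their error probabilities for several steps come from simulations. Yao, Gripon and Rabbat prove that the iteration converges \cite{YGR1}, and observe that it can stop in ``bogus'' fixed points \cite{YGR2}. Versions with higher order interactions are studied in \cite{LV26}. To our knowledge, the capacity of the iterated dynamics has not been determined.

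In the present paper we determine it for $c$ ranging from a constant to a multiple of $\log l$, provided that at least three letters are known and at least four are erased. For bounded $c$, iteration gains a power of $l$ over a single step. For $c=\log l$ and a fixed proportion of known letters, it gains nothing to first order against random erasures, but it raises the capacity for worst case erasures to that for random ones. Under the further assumptions of Theorem \ref{all}, we also find the load up to which every message is retrieved from every cue.

The proofs use ideas from the theory of cores of random graphs \cite{PSW,Molloy}. In particular, we adapt the exposure of half-edges of Janson and Luczak \cite{JL}, and we use the doubly exponential decay familiar from parallel peeling \cite{JMT}. The dependence between the edges has to be controlled precisely enough to allow a union bound over all messages and all cues.

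Section 2 describes the fixed points that obstruct retrieval, and Section 3 states the results. Section 4 deals with the dependence between the edges. The results are proved in Sections 5 and 6.

\section{The retrieval dynamics}

Fix a message $m$ and write $c=r+s$ with $r\ge3$ and $s\ge4$. A \emph{cue} consists of $r$ letters of $m$, and the other $s$ blocks are \emph{erased}. Let $A_0$ consist of the cue and all neurons of the erased blocks. The map $D$ is monotone, $D(A)\subset A$, and $D(m)=m$. Hence $D^t(A_0)$ decreases to the largest fixed point contained in $A_0$, and this fixed point contains $m$. We say that $m$ is \emph{retrieved} from the cue if the limit equals $m$.

A \emph{candidate} is a neuron outside $m$ that is adjacent to all letters of the cue. Let $C$ be the set of candidates. Each candidate lies in some message and so has neighbours in all other blocks. Therefore $D(A_0)=m\cup C$.

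A \emph{trap} is a nonempty set $U$ of neurons outside $m$ that misses at least $r$ blocks and satisfies $D(m\cup U)=m\cup U$.

\begin{proposition}\label{trap}
The message $m$ is retrieved from all its cues if and only if there is no connected trap.
\end{proposition}

\begin{proof}
If retrieval fails, the limit with $m$ removed is a trap, and each connected component of a trap is a trap. Conversely, a trap survives forever if the cue is placed in $r$ blocks that it misses.
\end{proof}

A candidate can survive for a long time in two ways. The first is a \emph{support tree of depth $t$}. This is a rooted tree of distinct candidates, contained in the network, with all leaves at depth $t$. Each inner vertex has one child in every erased block except its own block and that of its parent. For the root, an arbitrary other erased block, the \emph{omitted} block, plays the role of the parent's block.

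The second is a small set with many edges. For a connected set $U\subset C$, count the edges inside $U$ and the edges from $U$ to the erased letters of $m$. Subtract $|U|-1$, and call the result the \emph{surplus} of $U$.

\begin{lemma}\label{unfold}
Let $C'\subset C$ contain no support tree of depth $t$, and let $u\in D^{t+1}(m\cup C')\setminus m$. Then $u$ lies in a connected set $U\subset C'$ of surplus at least $2$, with $|U|\le4t+5$, all of whose vertices are within distance $t+1$ of $u$ in $U$.
\end{lemma}

\begin{proof}
We build an abstract tree of depth at most $t+1$ and map it to the network. The root is mapped to $u$ and has a child in each of the $s-1$ other erased blocks. Any other node of depth at most $t$ that is mapped to a candidate has a child in each erased block except its own and its parent's. Nodes mapped to $m$ are leaves. By the definition of $D$, a node of depth $i$ can be mapped to a neighbour of its parent's image that lies in $D^{t+1-i}(m\cup C')$. The neighbours of a node lie in different blocks, so the map is locally injective.

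Take a breadth first spanning tree, rooted at $u$, of the candidates in the image. If two edges of the image lie outside this tree, let $U$ be the union of the paths from $u$ to their endpoints in $C'$. There are at most four such endpoints, so $U$ has the required properties.

Otherwise at most one edge lies outside the tree. At most two of the $s-1\ge3$ chosen edges at $u$ then lead to a cycle or to $m$. So one of them is a bridge whose far side is a tree of candidates. A locally injective map between trees is injective. Hence the branch behind this edge is a support tree of depth $t$, a contradiction.
\end{proof}

\section{The storage capacity}

Put $L=\log l$. From now on $r$ and $s$ may depend on $l$, subject to
\begin{equation}\label{range}
r\ge3,\qquad s\ge4,\qquad c=r+s\le KL,
\end{equation}
where $K$ is a constant. We fix $\eps\in(0,1)$ and write whp for ``with probability tending to $1$ as $l\to\infty$''. Define
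\[
\lambda_s=\min_{x>0}\frac{x}{(1-e^{-x})^{s-2}}.
\]
The minimizer solves $e^x-1=(s-2)x$ and so exceeds $1$. Moreover $1<\lambda_s=O(\log s)$, with $\lambda_4\simeq2.455$ and $\lambda_5\simeq3.089$. The same number is the critical mean degree for the $2$-core of a random $(s-1)$-uniform hypergraph \cite{Molloy}. Finally, let
\[
M(q)=-l^2\log(1-q),\qquad p_*=(\lambda_s/l)^{1/(r+1)},\qquad p_\circ=l^{-3/c},
\]
and put $M_*=M(p_*)$ and $M_\circ=M(p_\circ)$.

\begin{theorem}\label{one}
Assume \eqref{range}.
\begin{enumerate}
\item If $M\le(1-\eps)M_*$, then whp $m^1$ is retrieved from every one of its $\binom cr$ cues.
\item If $M\ge(1+\eps)M_*$, then for any given choice of the erased blocks, whp the limit of the dynamics contains a wrong neuron in every erased block.
\end{enumerate}
\end{theorem}

\begin{rem}
For fixed $r$ and $s$ we have $M_*\sim\lambda_s^{1/(r+1)}l^{2-1/(r+1)}$. A single step succeeds only if there are no candidates, and so it fails once $M/l^{2-1/r}\to\infty$. With eight blocks, four of them erased, iteration raises the capacity from order $l^{7/4}$ to about $1.197\,l^{9/5}$.

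For $c\sim L$ and $r\sim\rho c$ we get $M_*/l^2\to-\log(1-e^{-1/\rho})$, the constant of \cite{GHLV}. In this regime the theorem adds that no number of steps improves the constant, and that it is attained for all cues at once.
\end{rem}

Next we require that the memory make no mistake at all.

\begin{theorem}\label{all}
Assume \eqref{range} and $r\ge25$. Assume also that $c\to\infty$ or that $c>3r+3$.
\begin{enumerate}
\item If $M\le(1-\eps)\min(M_*,M_\circ)$, then whp every message is retrieved from every one of its cues.
\item If $M\ge(1+\eps)\min(M_*,M_\circ)$, then whp some message is not retrieved from some cue.
\end{enumerate}
\end{theorem}

The number $25$ has not been optimized. If $r\ge c/3$, the minimum is $M_\circ$. The next result shows that an exhaustive search for a unique clique extending the cue then does no better than $D$.

\begin{corollary}\label{errors}
Let $c\to\infty$ and $c\le KL$. If $M\le(1-\eps)M_\circ$, then whp the following hold.
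\begin{enumerate}
\item The cliques of the network are exactly the stored messages.
\item Let $x$ be any word that differs from some $m^\mu$ in fewer than $c/2-2$ letters. Run the dynamics from every set of $\lceil c/3\rceil$ letters of $x$, with the other blocks erased. Among the limits that are words, $m^\mu$ is the unique one closest to $x$.
\end{enumerate}
If $M\ge(1+\eps)M_\circ$, then whp some clique differs from a stored message in exactly one letter.
\end{corollary}

The procedure needs at most $2^c\le l^K$ runs. As noted in \cite{HLV}, no procedure can correct all patterns of $c/2$ errors.

\begin{rem}\label{numbers}
Let $c\sim L$, $r\sim c/2$ and $M=\alpha l^2$. A given message is retrieved from all its cues up to $\alpha\simeq0.145$, while a single step fails on some cue once $\alpha>0.036$. All messages are retrieved from all cues up to $\alpha=-\log(1-e^{-3})\simeq0.051$, while a single step fails once $\alpha>0.00063$. The claims about one step are verified in Section 6. For comparison, \cite{HLV} proves for the additive model that all messages are stable if $\alpha<e^{-4}\simeq0.018$.
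\end{rem}

Our last result gives the number of steps at the two ends of the range \eqref{range}.

\begin{theorem}\label{time}
Assume \eqref{range}.
\begin{enumerate}
\item Let $r$, $s$ and $\theta\in(0,1)$ be fixed and let $M\sim\theta M_*$. Then whp the retrieval of $m^1$ from a given cue takes $\log\log l/\log(s-2)+O(1)$ steps.
\item If $r\ge\delta L$ for a constant $\delta>0$, then whp two steps suffice in the first parts of Theorems \ref{one} and \ref{all}.
\end{enumerate}
\end{theorem}

\section{The dependence between the edges}

Fix $m=m^1$. We replace the other messages by a uniform Poisson process of words with total mean $\alpha l^2$, the \emph{background}. Let $G$ be the graph it generates. We use the Harris inequality and the Mecke formula for Poisson processes \cite{LP}. Put
\[
p=1-e^{-\alpha},\qquad n=lp^r,\qquad \lambda=lp^{r+1}.
\]
Two neurons in different blocks are adjacent in $G$ with probability $p$.

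Adding messages can only enlarge the sets $D^t(A_0)$, and it preserves connected traps. Let $q$ be $p_*$, $p_\circ$ or their minimum. When $M\le(1-\eps)M(q)$ we may therefore work with $\alpha l^2=(1-\eps/2)M(q)$, and when $M\ge(1+\eps)M(q)$ with $\alpha l^2=(1+\eps/2)M(q)$. The coupling fails with probability $e^{-\Omega(l)}$. By \eqref{range}, $q$ is bounded away from $1$. So $\alpha$ is bounded, and for some constant $\gamma>0$ we have in the two cases
\begin{equation}\label{gap}
(1-\eps/2)q\le p\le(1-\gamma)q\qquad\text{and}\qquad p\ge(1+\gamma)q,
\end{equation}
respectively. We call the cues \emph{short} if $r<L^{1/3}$, and \emph{long} otherwise.

Let $F$ be a graph on a set of neurons, with $|F|$ edges. The \emph{trace} of a message is its intersection with the vertex set of $F$.

\begin{lemma}\label{sub}
Let $F$ have at most $L^2$ vertices, let $lp^{(k+1)/2}\ge l^{1/5}$, and let $d\ge0$. Consider the event that some set of background messages covers all edges of $F$, has only traces of size at most $k$, and has at least $d$ distinct traces of size at least $3$. Its probability is at most $(1+o(1))\,l^{-d/6}p^{|F|}$.
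\end{lemma}

\begin{proof}
The events ``$B$ is the trace of a background message'' are independent for different sets $B$. Such an event has probability at most $p$ if $|B|=2$, and at most $\alpha l^{2-|B|}$ in general. Let $\mathcal B$ be the family of traces of size at least $3$ in the covering set. Every edge of $F$ that lies in no member of $\mathcal B$ must itself be a trace. The probability is thus at most
\[
p^{|F|}\sum_{|\mathcal B|\ge d}\ \prod_{B\in\mathcal B}w_{|B|},\qquad
w_i=\alpha l^{2-i}p^{-\binom i2}=\frac\alpha p\left(lp^{(i+1)/2}\right)^{-(i-2)}.
\]
Since $\alpha/p$ is bounded, $w:=\sum_{i=3}^kL^{2i}w_i\le l^{-1/6}$ for large $l$. The sum over $\mathcal B$ is at most $\sum_{j\ge d}w^j/j!\le w^de^w$.
\end{proof}

To apply this to all cues at once, we have to exclude large traces. Put $I=6$ for short cues and $I=\lceil K\rceil+6$ for long cues. Call the background \emph{tame} if none of its messages contains five letters of $m$, and none contains $I$ candidates of the same cue.

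\begin{lemma}\label{tame}
Let $r\ge25$ and $l^{-3/r}/2\le p\le p_*$. Then the background is tame with probability $1-o(l^{-2})$. Moreover, let $U$ be a set of at most $L$ neurons outside $m$, and let $F$ be a graph on $m\cup U$ that joins all of $U$ to all letters of some cue. Then
\begin{equation}\label{first}
\PP(F\subset G\text{ and the background is tame})\le2p^{|F|}.
\end{equation}
\end{lemma}

\begin{proof}
The hypothesis of Lemma \ref{sub} holds with $k=I+4$. Indeed, for short cues $lp^{11/2}=\Omega(l^{0.34})$, and for long cues $p=l^{-o(1)}$. On the event in \eqref{first} all traces have size at most $k$, so \eqref{first} follows.

A message with five letters of $m$ exists with probability at most $\alpha c^5l^{-3}$. Suppose there is none, but a message $x$ contains $I$ candidates of some cue. The other messages then join these $I$ neurons to $r-4$ letters of the cue outside $x$, with traces of size at most $k$. By the Mecke formula and Lemma \ref{sub}, this has probability at most
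\[
2\binom cr\alpha l^2c^Ip^{I(r-4)}.
\]
For short cues, $\binom cr=l^{o(1)}$ and $p^{r-4}\le l^{-21/26+o(1)}$. For long cues, $\binom cr\le l^K$ and $p^{r-4}\le l^{-1+o(1)}$. In both cases the bound is $o(l^{-2})$.
\end{proof}

Now fix a cue. A background message is \emph{free} if it contains no letter of the cue. The set $C$ is independent of the free messages. Within one block, different neurons are candidates independently, because no message contains two of them. By the Harris inequality, each neuron outside $m$ in an erased block is a candidate with probability at least $p^r$.

Let $V$ consist of $C$ and the erased letters of $m$. Let $H\subset G$ be the graph of those pairs that are the intersection of $V$ with a free message. Given $C$, the edges of $H$ are independent, and each has probability at most $p$.

\begin{lemma}\label{reduce}
Let the cue be short, and let $\lambda/\lambda_s$ be bounded away from $0$ and $\infty$. Then $p\le\exp(-L^{2/3}/2)$, and the following hold.
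\begin{enumerate}
\item With probability $1-o(l^{-3})$, every erased block contains $(1+o(1))n$ candidates. In that case, given $C$, the number of free messages that produce a given edge of $H$ is Poisson with mean $(1-o(1))\alpha$. This mean depends only on the two blocks.
\item With probability $1-pL^{O(1)}$, the graph induced by $G$ on $V$ equals $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $p$ follows from $p^{r+1}=\lambda/l$. Since $r\ge3$, we have $lp^{(r+3)/2}=\Omega(l^{1/4})$. So Lemma \ref{sub} applies, with no restriction on the traces, to graphs with at most $r+2$ vertices. In particular, a neuron is a candidate with probability $(1+o(1))p^r$. As $n=\lambda/p$ exceeds every power of $L$, the Chernoff bound gives the number of candidates. The mean in the first part is $\alpha(1-1/l)^r$ times $s-2$ factors of the form $1-O(n/l)$.

An edge of $G$ on $V$ can lie outside $H$ only if there is a background message of one of three kinds.
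\begin{itemize}
\item It contains two letters of $m$. This has probability at most $c^2\alpha$.
\item It is free and contains three neurons of $V$. If $|V|\le2sn$, this has probability at most $(2sn)^3\alpha/l\le p^{r-1}L^{O(1)}$.
\item It contains two candidates and exactly one letter of $m$, which lies in the cue. The other messages then join both candidates to the remaining $r-1$ letters of the cue. By the Mecke formula and Lemma \ref{sub}, this has probability at most $2r\alpha ls^2p^{2r-2}\le p^{r-2}L^{O(1)}$.
\end{itemize}
Since $r\ge3$, each bound is at most $pL^{O(1)}$.
\end{proof}

\section{Proof of Theorem \ref{one}}

\subsection*{Long cues}

We start with the first part. By \eqref{gap}, $\lambda\le\lambda_s(1-\gamma)^r$. Hence $ec\lambda\le e^{-\gamma r/2}$, which is smaller than every power of $1/L$. Let $J=\lceil K'L/r\rceil$ with a large constant $K'$. We apply \eqref{first} to spanning trees. The probability that the background is tame and some cue has a connected set of $J$ candidates is at most
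\begin{equation}\label{large}
2^c\binom{cl}JJ^{J-2}\cdot2p^{rJ+J-1}\le2^{c+1}(ec\lambda)^J/p\le l^{-3}.
\end{equation}
This excludes connected traps with $J$ or more neurons.

Let $U$ be a trap with $j<J$ neurons. Place the cue in the first $r$ blocks missed by $U$, so that no sum over cues is needed. There are $rj$ edges from $U$ to this cue, and at least $j(s-1)/2\ge j$ further edges from $U$ to $m\cup U$. By \eqref{first}, the probability of a tame background with such a trap is at most
\[
\sum_{1\le j<J}(cl)^j\bigl(j(j+c)\bigr)^j\cdot2p^{(r+1)j}\le2\sum_{j\ge1}\bigl(\lambda L^{O(1)}\bigr)^j=o(1).
\]
Lemma \ref{tame} and Proposition \ref{trap} give the first part.

In the second part, $n\ge\lambda\ge(1+\gamma)^r$, which exceeds every power of $L$. So whp every erased block contains at least $n/2$ candidates. Given such a set $C$, the number of free messages that join a given candidate to the candidates of another given erased block is Poisson with mean at least $\lambda/3$. Since $c^2le^{-\lambda/3}\to0$, whp $m\cup C$ is a fixed point.

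\subsection*{Short cues, first part}

Here $p_*\to0$, so $p/p_*\to1-\eps/2$. By monotonicity we may increase $\alpha$ until $\lambda=(1-\eps/2)\lambda_s$.

\begin{lemma}\label{tree}
For this $\lambda$ there is an integer $t=\log L/\log(s-2)+O(1+\log\lambda_s)$ such that, for a given cue, $H$ contains a support tree of depth $t$ with probability at most $l^{-3+o(1)}$.
\end{lemma}

\begin{proof}
Condition on a set $C$ as in the first part of Lemma \ref{reduce}. Then $\alpha$ times the number of candidates in a block is at most $\lambda'=(1-\eps/4)\lambda_s$. Define
\[
y_0=1,\qquad y_{i+1}=(1-e^{-\lambda'y_i})^{s-2}.
\]
We claim that a given candidate $v$ is the root of a support tree of depth $i$ in $H$, with a given omitted block, with probability at most $y_i$.

Assume this for $i$. For a block $b$, let $X_b$ count the roots in $b$ of support trees of depth $i$ in $H-v$ that omit the block of $v$. These roots are determined independently of the edges at $v$. By Jensen's inequality, $v$ is adjacent to one of them with probability at most
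\[
\EE\bigl(1-e^{-\alpha X_b}\bigr)\le1-e^{-\lambda'y_i}.
\]
A tree of depth $i+1$ requires $s-2$ of these increasing events to occur on disjoint sets of edges. The van den Berg--Kesten inequality \cite{BK} bounds the probability of this by the product of their probabilities. The claim follows.

By the definition of $\lambda_s$, we have $y_{i+1}\le(1-\eps/4)y_i$. Thus $z_i=\lambda_s^2y_i$ is at most $1/e$ after $O(1+\log\lambda_s)$ steps. Moreover,
\[
z_{i+1}\le\lambda_s^2(\lambda_sy_i)^{s-2}=\lambda_s^{4-s}z_i^{s-2}\le z_i^{s-2}.
\]
So $y_t\le l^{-4}$ for some $t$ of the stated size. It remains to sum over the root and the omitted block.
\end{proof}

Note that $t=O(\log L)$. Given $C$ with $|C|\le2sn$, the expected number of connected sets of at most $4t+5$ candidates with surplus at least $2$ in $H$ is at most
\[
\sum_{j\le4t+5}\binom{|C|}jj^{j-2}\bigl(j(j+s)\bigr)^2p^{j+1}\le p\,e^{O((\log L)^2)}.
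\]
We combine this with Lemmas \ref{unfold}, \ref{reduce} and \ref{tree}. For a given cue, the probability that $D^{t+2}(A_0)\ne m$ is at most $p\,e^{O((\log L)^2)}$. There are at most $c^r=e^{O(L^{1/3}\log L)}$ cues, and $p\le\exp(-L^{2/3}/2)$. A union bound proves the first part.

\subsection*{Short cues, second part}

By monotonicity we may take $\lambda=(1+\eps/2)\lambda_s$. Put $\lambda'=(1+\eps/4)\lambda_s$. By Lemma \ref{reduce}, whp we can keep $N=(1-o(1))n$ candidates in every erased block, and $E=\lfloor\lambda'N\rfloor$ edges of $H$, counted with multiplicity, between every two of these sets. The endpoints of these edges are independent and uniform.

Equivalently, for each ordered pair $(a,b)$ of distinct erased blocks, we place $E$ half-edges \emph{of type $(a,b)$} independently and uniformly on the $N$ vertices in $a$. We then match the types $(a,b)$ and $(b,a)$ uniformly at random. We expose these matchings gradually, in the manner of \cite{JL}.

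Give each half-edge an independent uniform mark in $[0,1]$. Give each type a level $y_{ab}$, initially $1$. A vertex in $a$ is \emph{dead} if, for some $b\ne a$, it has no unmatched half-edge of type $(a,b)$. As long as some dead vertex has an unmatched half-edge, choose one by a rule that ignores the marks. If its type is $(a,b)$, match it to the unmatched half-edge of type $(b,a)$ with the largest mark, and lower $y_{ba}$ to this mark.

Given the past, the marks of the unmatched half-edges are independent and uniform below their levels. Each partner is therefore chosen uniformly. When the process stops, we complete the matchings uniformly. At that time all unmatched half-edges belong to living vertices. So every living vertex has a living neighbour in every other erased block, and it suffices to show that some vertex stays alive.

Let $x>1$ be the minimizer in the definition of $\lambda_s$. Put
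\[
y=x/\lambda',\qquad f=(1-e^{-x})^{s-2}=(1+\eps/4)y,\qquad\zeta=N^{-1/4}.
\]
Then $1/\lambda'<y<f<1$ and $\zeta=o(y^2)$. Let $R_{ab}=R_{ba}$ be the current number of unmatched half-edges of type $(a,b)$. We claim that whp the following hold for all $(a,b)$.
\begin{enumerate}
\item[(i)] At all times, $|R_{ab}/E-y_{ab}y_{ba}|\le\zeta$.
\item[(ii)] Let $S_{ab}$ be the set of vertices in $a$ that have, for every erased block $b'\notin\{a,b\}$, a half-edge of type $(a,b')$ with mark below $y$. For all $z\in[0,1]$, at least $E(zf-\zeta)$ half-edges of type $(a,b)$ sit in $S_{ab}$ and have marks below $z$.
\end{enumerate}

For (i), consider a step that lowers $R_{ab}$ from $k$ to $k-1$. It multiplies $y_{ab}y_{ba}$ by a factor that is independent of the past and distributed as the maximum of $k$ uniform variables. The successive values of the product are thus an initial part of a sequence distributed as the decreasing order statistics of $E$ uniform variables. So (i) follows from the Dvoretzky--Kiefer--Wolfowitz inequality.

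For (ii), a vertex lies in $S_{ab}$ with probability $(1-(1-y/N)^E)^{s-2}=f+o(\zeta)$. The bounded differences inequality gives $|S_{ab}|\ge N(f-\zeta/2)$. The set $S_{ab}$ is independent of the half-edges of type $(a,b)$, so the Dvoretzky--Kiefer--Wolfowitz inequality applies again. Each of these estimates fails with probability at most $e^{-N^{1/3}}$, which allows a union bound over the types.

Suppose that all levels are currently at least $y$. A vertex that has a mark below the current level in each of its types has never died, and its half-edges below these levels are unmatched. So (ii) with $z=y_{ab}$ gives $R_{ab}\ge E(y_{ab}f-\zeta)$. By (i),
\[
y_{ba}\ge f-2\zeta/y\qquad\text{for all }(a,b).
\]
Again by (i), the next step lowers a level by at most $3\zeta/y$. Since $f-5\zeta/y>y$, all levels stay above $y$ until the process stops. At that time $R_{ab}\ge E(y^2-\zeta)>0$, so every erased block contains a living vertex. This completes the proof of Theorem \ref{one}. \qed

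\section{Proof of Theorems \ref{all} and \ref{time}}

\begin{proof}[Proof of Theorem \ref{all}, first part]
Take $q=\min(p_*,p_\circ)\ge l^{-3/r}$ in \eqref{gap}. Since $M=O(pl^2)$, it suffices to show that $m$ has a connected trap with probability $o(1/(pl^2))$.

\emph{Large traps.} We claim that, for some $J=o(L)$, a connected trap with at least $J$ neurons exists with probability $o(l^{-2})$. For long cues this follows from \eqref{large} and Lemma \ref{tame}.

For short cues put $h=4(r+1)$ and $J=2h$. For this step only, we increase $\alpha$ until $\lambda=(1-\eps/2)\lambda_s$. There are $l^{o(1)}$ cues. So it suffices to fix one, assume that the background is tame, and exclude a trap of this kind inside $C$ outside an event of probability $l^{-3+o(1)}$.

First we compare $G$ and $H$. An edge of $G$ inside $C$ that is not in $H$ lies in a message that contains a third neuron of $m\cup C$. By tameness, a message contains at most ten edges inside $C$. If there are more than $600$ edges of this kind, we can therefore choose $60$ of them, together with their messages, so that no chosen edge lies in an earlier chosen message. These messages have $60$ distinct traces of size at least $3$ on $m\cup U$, for some set $U$ of at most $180$ candidates. By Lemma \ref{sub} with $d=60$, this has probability at most
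\[
2l^{-10}\sum_{j\le180}(cn)^j\le l^{-10+180/26+o(1)}\le l^{-3}.
\]
Let $t$ be as in Lemma \ref{tree} and put $t'=t+10$. A support tree of depth $t'$ contains at least $2^{10}>600$ disjoint support trees of depth $t$. Hence, outside an event of probability $l^{-3+o(1)}$, the graph $G$ contains no support tree of depth $t'$.

Now let $U\subset C$ be a connected trap with $|U|\ge2h$. Its surplus is at least $3|U|/2-|U|+1\ge h+1$. We find in it a connected set of size $O(h^2t')$ whose surplus is still at least $h+1$.
\begin{itemize}
\item If the diameter of $U$ is less than $h(2t'+3)$, take a breadth first spanning tree and $h+1$ edges outside it that count towards the surplus. The paths from the root to their endpoints in $U$ form the required set.
\item Otherwise choose $h$ vertices at mutual distances at least $2t'+3$ on a geodesic of length $h(2t'+3)$. Lemma \ref{unfold} with $C'=U$ gives $h$ disjoint connected sets of surplus at least $2$ around them. Their union with the geodesic has surplus at least $2h$.
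\end{itemize}
By \eqref{first}, such a set exists with probability at most
\[
\sum_{j\le O(h^2t')}\binom{cl}jj^{j-2}\bigl(j(j+c)\bigr)^{h+1}\cdot2p^{rj+j+h}\le e^{O(r^2(\log L)^2)}p^h=l^{-4+o(1)}.
\]
This proves the claim.

\emph{Small traps.} Let $U$ be a trap with $j<J$ neurons, of which $j_b$ lie in block $b$. For each $u\in U$ choose a neighbour in $m\cup U$ in each other block. There are at most $\prod_b(1+j_b)\le e^j=l^{o(1)}$ possibilities for each $u$. Among these $j(c-1)$ choices, only edges inside $U$ can occur twice. The number of distinct edges is therefore at least
\[
e_j=j(c-1)-\min\left\{\binom j2,\frac{j(s-1)}2\right\}.
\]
By \eqref{first}, a tame background has a trap of size $j$ with probability at most $2(cle^j)^jp^{e_j}$.

For $j\ge3$ we use $e_j\ge j(c+r-1)/2$ and
\[
p^{(c+r-1)/2}\le p_\circ^{c/2}p_*^{(r-1)/2}\le l^{-1.96}.
\]
These terms sum to $o(l^{-2})$. The term $j=2$ is at most $l^{2+o(1)}p_\circ^{2c-3}=o(l^{-2})$. The term $j=1$, multiplied by $pl^2$, is $O(cl^3p^c)$. If $c\to\infty$, this is $O(c(1-\gamma)^c)=o(1)$. If $c$ is bounded and $c>3r+3$, it is $O(l^{3-c/(r+1)})=o(1)$. Passing to subsequences, we may assume that one of these two cases holds.
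\end{proof}

\begin{proof}[Proof of Theorem \ref{all}, second part]
If $M_*\le M_\circ$, the claim follows from Theorem \ref{one}. This includes the case of bounded $c>3r+3$. It remains to treat $c\to\infty$ and $M\ge(1+\eps)M_\circ$.

Whp the messages contain a Poisson family of mean $(1+\eps/2)M_\circ$ and, independently of it, at least $\eps M_\circ/5$ further words. In the graph of the Poisson family, the edges between two given blocks are independent. So whp, in each other block, every neuron of block $1$ has $pl(1+O(l^{-1/4}))$ neighbours, and every two such neurons have $p^2l(1+O(l^{-1/4}))$ common neighbours. Condition on such a graph.

For a uniform word $x$, let $Z$ count the neurons $u\ne x_1$ of block $1$ that are adjacent to all of $x_2,\dots,x_c$. Then
\[
z:=\EE Z\sim lp^{c-1},\qquad\EE Z^2\le z+(1+o(1))z^2.
\]
Hence $\PP(Z>0)\ge\min(z,1)/3$. By \eqref{gap}, $M_\circ z\ge(1-o(1))(1+\gamma)^{c-1}\to\infty$. So whp one of the further messages $x$ has such a neuron $u$. Replacing $x_1$ by $u$ gives a clique, and $x$ is not retrieved when block $1$ is erased.
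\end{proof}

The same argument gives the claims about one step in Remark \ref{numbers}. Let $Z$ count instead the neurons adjacent to at least $r$ of $x_2,\dots,x_c$. Each of them is a candidate for some cue. For constant $p<1/2$ we get $z=l^{1+o(1)}(4p(1-p))^{c/2}$, with the same bound on $\EE Z^2$. So $z\to\infty$ if $4p(1-p)>e^{-2}$, and $l^2z\to\infty$ if $4p(1-p)>e^{-6}$.

\begin{proof}[Proof of Corollary \ref{errors}]
The last assertion has just been proved. For the others, apply Theorem \ref{all} with $r=\lceil c/3\rceil$, for which $M_\circ\le M_*$. Whp a clique that shares $r$ letters with a message equals that message, since otherwise it would survive the dynamics.

The edges of any other clique are covered by messages with traces of size at most $k=r-1$. We may assume that $\eps$ is small in terms of $K$. Then \eqref{gap} gives
\[
lp^{(k+1)/2}\ge l^{1/2-o(1)}(1-\eps/2)^c\ge l^{1/5}.
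\]
We apply Lemma \ref{sub} to a Poisson family containing all the messages. It shows that such a clique exists with probability at most $2l^cp^{\binom c2}+o(1)$, and $l^cp^{\binom c2}\le l^{c-3(c-1)/2}\to0$. This proves the first assertion.

Since $M^2c^5l^{-5}\to0$, whp any two messages differ in at least $c-4$ letters. So $m^\mu$ is the unique message closest to $x$. Some run starts from correct letters only, and it returns $m^\mu$. Every limit that is a word is a clique, and hence a message. This proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{time}]
The upper bound in the first part was obtained in Section 5, where $t+2$ steps sufficed. For the lower bound we may take $\alpha l^2=\theta M_*/2$, so that $\lambda$ tends to a positive constant. Let
\[
T=\lfloor\log L/\log(s-2)\rfloor-K''
\]
with a large integer constant $K''$. We look in $H$ for a tree of depth $T$ that is defined like a support tree, except that the root omits no block. By induction on $i$, its vertices of depth at most $T-i$ lie in $D^i(m\cup C)$. So its root is still active after $T+1$ steps.

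Make $\lfloor\sqrt n\rfloor$ attempts to grow such a tree greedily, always from candidates not used before. In total only $o(n)$ candidates are used. Each search for a child examines new pairs, and succeeds with probability at least $1-e^{-\lambda/2}$. The tree has $O((s-2)^{-K''}L)$ vertices, and $\log n\sim L/(r+1)$. For large $K''$, each attempt therefore succeeds with conditional probability at least $n^{-1/4}$. Hence whp some attempt succeeds.

In the second part, $p$ is bounded below and the number $J$ in \eqref{large} is bounded. Suppose that the background is tame and that no cue has a connected set of $J$ candidates. A wrong neuron that is active after two steps then has fewer than $J$ neighbours among the candidates. It must therefore be adjacent to at least $c-J$ letters of $m$. By Lemma \ref{sub} with $k=5$, such a neuron exists with probability at most
\[
2c^{J+1}lp^{c-J}\le L^{O(1)}lp^c.
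\]
In the setting of Theorem \ref{one}, this is at most $L^{O(1)}\lambda=o(1)$. In the setting of Theorem \ref{all}, its product with $M$ is at most $L^{O(1)}(1-\gamma)^c=o(1)$. The events that we excluded have probability $o(l^{-2})$, so the claim follows in both settings.
\end{proof}

\end{document}
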